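\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\res}[1]{r_{(#1)}^2}
\newcommand{\Hp}{\mathcal{H}_p}
\newcommand{\OF}{\mathit{OF}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\qedsymbol}{\emph{Q.E.D.}}

\newtheorem{theorem}{Theorem}
\newtheorem{assertion}[theorem]{Assertion}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{program}{Program}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\textbf{\large BSA -- a short proof of exactness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
Klouda's Borders Scanning Algorithm (BSA) is known to compute the Least
Trimmed Squares (LTS) estimate under three assumptions on the data. We give
a short, self-contained proof of this theorem, in which all residuals are
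compared with a single one. The proof needs only that the design matrix has
full column rank. This condition is weaker than the original assumptions,
and it is also necessary.

\section{Introduction}

A linear regression model is fitted to observations $(y_i,x_i)\in\R\times\R^p$,
$i\in\hat n=\{1,\ldots,n\}$, by choosing $\beta\in\R^p$ so that the
\emph{residuals}
\[
  r_i(\beta)=y_i-x_i^T\beta
\]
are small. The matrix $X$ with rows $x_1^T,\ldots,x_n^T$ is the \emph{design
matrix}. Ordinary least squares (OLS) minimizes the sum of all squared
residuals, so one bad observation can spoil the fit. The \emph{Least Trimmed
Squares} method of Rousseeuw~\cite{Rousseeuw} keeps only the $h$ smallest of
them. Writing $\res{1}\le\cdots\le\res{n}$ for the ordered squared residuals,
its objective function is
\[
  \OF(\beta)=\sum_{i=1}^h\res{i}(\beta).
\]

\subsection{Algorithms}

The function $\OF$ can be minimized by fitting OLS to every $h$-element subset
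of the data. BSA, introduced by Klouda~\cite{Klouda}, fits only the subsets
that occur at certain points where $p+1$ squared residuals coincide. The main
theorem of that paper, Theorem~13, states that this loses nothing, provided
that three assumptions hold (we recall them in Section~\ref{sec:assumptions}).
Our comparisons and statement numbers refer to~\cite{Klouda}; we were not able
to consult the later journal article~\cite{Klouda2015}.

Other exact methods were given by H\"ossjer~\cite{Hossjer} for simple
regression and by Mount et al.~\cite{Mount}. Lauer~\cite{Lauer} and Meng,
G\'omez and Mazumder~\cite{Meng} use hyperplane arguments for the variant in
which a threshold for the residuals is prescribed instead of $h$. Points with
$p+1$ equal squared residuals also underlie Stromberg's algorithm for the least
median of squares~\cite{Stromberg}. These works concern other algorithms, and
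Klouda's is the only earlier proof for BSA that we know of.

That proof divides $\R^p$ into open regions on which the retained subset is
constant, and reduces the problem to the subsets belonging to these regions.
It then finds a scanned point on the boundary of each region by an induction on
the number of tied residuals, supported by lemmas on transforming and extending
systems of equations \cite[Lemmas 9, 10 and Assertion 11]{Klouda}. Models with
an intercept require a modified assumption and argument.

We keep Klouda's plan of starting from one tie and collecting more. The
simplification is to fix one tied residual $r_b$ and to use the factorization
\[
  r_b^2-r_i^2=(r_b+r_i)(r_b-r_i).
\]
Both the retained subset and the tie are then controlled by the signs of
$2(n-1)$ affine functions, and the zero sets of these functions are already
given by equations of the kind that BSA solves. One extremal choice therefore
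replaces the regions, the two lemmas and the induction. The setting is the
following.

\begin{problem}\label{problem}
Given the data and an integer $h$ with $1\le p\le h<n$, find an \emph{LTS
estimate}, i.e., a global minimizer of $\OF$ on $\R^p$.
\end{problem}

The case $h=n$, in which nothing is trimmed, is covered in
Section~\ref{sec:assumptions}. We first obtain one tie, then $p$ independent
ties, and finally we state the algorithm and the theorem.

\section{Objective function}

\subsection{Discrete form}

In what follows, a \emph{subset} is a set $I\subset\hat n$ with $h$ elements,
and $O=\hat n\setminus I$. Both $I$ and $O$ are nonempty. Put
\[
  J(I)=\min_{\beta\in\R^p}\sum_{i\in I}r_i^2(\beta).
\]
This least squares minimum is always attained, and any minimizer is called an
\emph{OLS estimate for $I$}. A subset is \emph{optimal} if it minimizes $J$.

\begin{definition}
A subset $I$ is \emph{active} at $\beta$ if $r_i^2(\beta)\le r_j^2(\beta)$ for
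all $i\in I$ and $j\in O$ or, equivalently, if
$\sum_{i\in I}r_i^2(\beta)=\OF(\beta)$.
\end{definition}

This is the relation denoted by $Z$ in~\cite{Klouda}. The next fact is well
known.

\begin{assertion}\label{asser:optimal}
If $I$ is optimal and $\beta^*$ is an OLS estimate for $I$, then $\beta^*$ is
an LTS estimate and $I$ is active at $\beta^*$.
\end{assertion}

\begin{proof}
For every $\beta$, the value $\OF(\beta)$ is the sum of squared residuals over
some subset. Hence
$\OF(\beta)\ge J(I)=\sum_{i\in I}r_i^2(\beta^*)\ge\OF(\beta^*)$. This is the
first claim, and taking $\beta=\beta^*$ gives the second.
\end{proof}

\subsection{Borders}

\begin{lemma}\label{lemma:border}
Let $X\ne0$ and let $I$ be active at some point. Then there are $a\in I$,
$b\in O$ and a point $\beta_1$ at which
\begin{equation}\label{eq:border}
  r_i^2\le r_a^2=r_b^2\le r_j^2\qquad\text{for all } i\in I,\ j\in O.
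\end{equation}
\end{lemma}

\begin{proof}
We need a zero of the continuous function
$g=\min_{j\in O}r_j^2-\max_{i\in I}r_i^2$. Where $I$ is active, $g\ge0$. Choose
$i\in I$ and $j\in O$ with $x_i,x_j$ not both zero. One of the two affine
functions $r_i\pm r_j$ is nonconstant, so it vanishes somewhere, and there
$g\le0$. The intermediate value theorem now applies on the segment joining the
two points.
\end{proof}

\section{Points scanned by BSA}

\subsection{Signs of affine functions}

The following lemma is the classical argument showing that a polyhedron without
lines has a vertex, see \cite[Theorem 2.6]{BT}. A related statement is used for
robust regression in \cite[Proposition 1]{Lauer}. We include the proof.

\begin{lemma}\label{lemma:vertex}
Let $F$ be a finite family of affine functions on $\R^p$ whose gradients span
$\R^p$, and let $\beta_1\in\R^p$. Then there is a point $\beta_0$ such that
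\begin{enumerate}
  \item[(i)] every $f\in F$ satisfies $f(\beta_0)=0$ or
    $\sgn f(\beta_0)=\sgn f(\beta_1)$, where $\sgn 0=0$;
  \item[(ii)] the gradients of the functions vanishing at $\beta_0$ span $\R^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the points satisfying (i), of which $\beta_1$ is one, choose $\beta_0$ at
which the most functions vanish. If (ii) fails, all these functions vanish on a
whole line through $\beta_0$. Since the gradients of $F$ span $\R^p$, some other
function is nonconstant on this line and so has a zero on it. Move along the
line from $\beta_0$ to the nearest point at which a further function vanishes.
No function changes sign on the way. The new point therefore satisfies (i),
contrary to the choice of $\beta_0$.
\end{proof}

\subsection{Set $\Hp$}

For each $(p+1)$-element set of indices fix an arbitrary numbering
$i_1,\ldots,i_{p+1}$. For each choice of signs $s_2,\ldots,s_{p+1}\in\{1,-1\}$
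consider the system of $p$ linear equations in $p$ unknowns
\begin{equation}\label{eq:system}
  r_{i_1}(\beta)=s_k\,r_{i_k}(\beta),\qquad k=2,\ldots,p+1,
\end{equation}
that is, $(x_{i_1}-s_kx_{i_k})^T\beta=y_{i_1}-s_ky_{i_k}$. The system is
\emph{regular} if it has exactly one solution.

\begin{definition}
A point $\beta_0$ belongs to $\Hp$ if it solves a regular
system~\eqref{eq:system} for which
\begin{equation}\label{eq:test}
  r_{i_1}^2(\beta_0)=\res{h}(\beta_0)=\res{h+1}(\beta_0).
\end{equation}
\end{definition}

\begin{assertion}\label{asser:main}
Let $\rank X=p$. If a subset $I$ is active at some point, then it is active at
a point of $\Hp$.
\end{assertion}

\begin{proof}
Take $a$, $b$ and $\beta_1$ from Lemma~\ref{lemma:border}. Let $F$ consist of
the $2(n-1)$ functions $r_b\pm r_i$, $i\ne b$. The span of their gradients
$-(x_b\pm x_i)$ contains every row of $X$, so Lemma~\ref{lemma:vertex} applies
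and yields a point $\beta_0$. Condition~\eqref{eq:border} says exactly that the
product
\[
  (r_b+r_i)(r_b-r_i)
\]
is nonnegative for $i\in I$, zero for $i=a$, and nonpositive for
$i\in O\setminus\{b\}$. By (i), this passes from $\beta_1$ to $\beta_0$. Hence
$I$ is active at $\beta_0$ and
\begin{equation}\label{eq:level}
  r_b^2(\beta_0)=\res{h}(\beta_0)=\res{h+1}(\beta_0).
\end{equation}

By (ii), we can select $p$ functions from $F$ that vanish at $\beta_0$ and have
independent gradients. Do so using as many different indices $i\ne b$ as
possible. We claim that no index is used twice. Suppose that both $r_b+r_i$ and
$r_b-r_i$ are selected. Then $r_b(\beta_0)=0$, so all residuals with index in
$I$ vanish at $\beta_0$.\footnote{Under the assumptions of~\cite{Klouda} this is
already a contradiction, and the rest of the paragraph can be skipped.} At most
$p-1<h$ indices other than $b$ are used, so some $k\in I$ is unused. Both
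functions $r_b\pm r_k$ vanish at $\beta_0$, and
\[
  r_b+r_i=(r_b+r_k)+(r_b-r_k)-(r_b-r_i).
\]
Thus their gradients cannot both lie in the span of the gradients of the $p-1$
selected functions other than $r_b+r_i$. One of them can therefore replace
$r_b+r_i$. This increases the number of indices used, a contradiction.

Consequently $\beta_0$ is the only solution of a chain of equations
\[
  r_b=\varepsilon_1r_{j_1}=\cdots=\varepsilon_pr_{j_p}
\]
with signs $\varepsilon_1,\ldots,\varepsilon_p$ and distinct indices
$b,j_1,\ldots,j_p$. Whichever of these indices was numbered $i_1$, equating its
term with each of the others turns the chain into an equivalent
system~\eqref{eq:system}. This system is regular, and \eqref{eq:test} follows
from~\eqref{eq:level}. So $\beta_0\in\Hp$.
\end{proof}

\section{BSA -- exactness}

\subsection{Description of algorithm}

In our notation, Klouda's algorithm \cite[Program 3]{Klouda} reads as follows.

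\begin{program}[BSA]\leavevmode
\begin{enumerate}
  \item Go through all $\binom{n}{p+1}2^p$ systems~\eqref{eq:system} and solve
    the regular ones.
  \item Whenever a solution $\beta_0$ satisfies~\eqref{eq:test}, evaluate $J(I)$
    for every subset $I$ active at $\beta_0$.
  \item Return an OLS estimate for a subset with the least value of $J$ found.
\end{enumerate}
\end{program}

\begin{theorem}\label{thm:main}
BSA returns an LTS estimate for Problem~\ref{problem} if, and only if,
$\rank X=p$.
\end{theorem}

\begin{proof}
Let $\rank X=p$. By Assertions~\ref{asser:optimal} and~\ref{asser:main}, every
optimal subset is active at a point of $\Hp$, so it is evaluated in step~2. The
subset used in step~3 is therefore optimal, and the output is an LTS estimate by
Assertion~\ref{asser:optimal}.

If $\rank X<p$, no system~\eqref{eq:system} is regular, because the rows of its
matrix lie in the row space of $X$. Then BSA evaluates no subset at all.
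\end{proof}

\subsection{Assumptions -- comparison with the original theorem}
\label{sec:assumptions}

Theorem~13 of~\cite{Klouda} asserts the exactness of BSA when
\begin{enumerate}
  \item[(A1)] $x_i\ne0$ for all $i$, and $x_i\ne\pm x_j$ for all $i\ne j$;
  \item[(A2)] $\res{h}(\beta)>0$ for all $\beta$;
  \item[(A3)] for every choice of signs, the vectors
    $x_1\pm x_2,\ldots,x_1\pm x_n$ span $\R^p$.
\end{enumerate}
A single choice of signs in (A3) already forces $\rank X=p$. Hence
Theorem~\ref{thm:main} contains the original theorem. It also contains the
version for models with an intercept \cite[Section 4.2]{Klouda}, where the
choice of all minus signs is exempted from (A3). In addition, it allows
repeated design points, zero rows and exact fits. Two conventions remain to be
commented on.

\begin{description}
\item[The case $h=n$.] The problem in~\cite{Klouda} formally admits this value,
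although the test~\eqref{eq:test} then refers to a nonexistent $\res{n+1}$. If
that comparison is dropped, the theorem remains true for $n>p$. Indeed, when
$\rank X=p$, some regular system passes the test for $h=n-1$ by
Assertion~\ref{asser:main}. Its solution satisfies $r_{i_1}^2=\res{n}$, so the
only subset $I=\hat n$ is evaluated.

\item[Singular subsets.] In~\cite{Klouda}, $J(I)$ is written with a matrix
inverse, which exists only if $V_I=\operatorname{span}\{x_i\mid i\in I\}$ equals
$\R^p$. If $\rank X=p$, all other subsets may be skipped: BSA meets every
optimal subset, and one of them has $V_I=\R^p$. To see this, take an optimal $I$
with $\dim V_I$ maximal and suppose that some $x_j\notin V_I$. Shifting an OLS
estimate for $I$ orthogonally to $V_I$, we can make $r_j=0$ without changing the
residuals in $I$. Since $h\ge p>\dim V_I$, some index can be removed from $I$
without changing $V_I$. Replacing it by $j$ enlarges the span and does not
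increase $J$, a contradiction.
\end{description}

\section*{Conclusion}

The exactness of BSA follows from the intermediate value theorem and one
extremal choice applied to the functions $r_b\pm r_i$. With one further exchange
of a basis vector, the same argument covers all data with a design matrix of
full column rank. The algorithm and its cost are unchanged. In particular,
step~2 may still examine many subsets when many residuals are tied.

\end{document}
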